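# Exact Minimax Risk of Generalized Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized histogram of order $m$ is a linear combination of B-splines with equally spaced knots. Delicado and del Río obtained its asymptotic mean integrated squared error for one choice of the weights. We find the smallest worst-case error that any choice of weights can achieve. For Sobolev balls of smoothness $0<r\le m$, and bin lengths $h\to0$ with $nh^{2r+1}$ bounded away from zero, we obtain the minimax risk with its exact constant. We do so when the anchor is free and, under a mild moment restriction, when it is fixed. If $nh^{2r+1}$ has a finite positive limit, the two constants differ, both exceed Pinsker's constant, and both are smaller than the worst-case constant of the Delicado–del Río estimator. A single cross-validated rule for the weights attains both, with a randomly drawn anchor in the free case. For each fixed density with square integrable $m$-th derivative, the same rule removes the leading variance term from the known expansion. At the bin length that minimizes that expansion, it divides the asymptotic error by $2m+1$.

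**Key-words:** Anchor position, histogram, minimax risk, nonparametric density estimation, Pinsker constant, splines.
**JEL Classification:** C13, C14.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a density $f$ on the real line. The histogram and the frequency polygon estimate $f$ by splines of degree zero and one with equally spaced knots. Delicado and del Río (2003) gave the name *generalized histogram* to a linear combination of B-splines of order $m$ with knots $a+jh$, $j\in\mathbb Z$. Here $h$ is the bin length and $a$ is the anchor. They chose the weights by minimizing an empirical version of the integrated squared error. Their main result (Theorem 2 of the 1999 working paper, whose numbering we follow) states that, for smooth $f$, the resulting estimator $\hat f$ satisfies

$$\mathrm{MISE}(\hat f)=\frac1{nh}+\beta_m h^{2m}R(f^{(m)})+O(n^{-1})+o(h^{2m}),\tag{1}$$

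where $R(g)=\int g^2$ and $\beta_m$ is a constant.

The same estimator has been studied as a spline projection; see Huang and Studden (1993), Giné and Nickl (2010), Cui *et al.* (2020) and the survey by Kirkby *et al.* (2023). Blu and Unser (2004) gave an exact Fourier formula for the anchor-averaged MISE of linear estimators of this type. It is known from approximation theory that $\beta_m=|\mathrm B_{2m}|/(2m)!$, with $\mathrm B_{2m}$ a Bernoulli number (Unser, 1996). These results evaluate given weights. They do not say how small the error can be made by other weights.

For estimators of unrestricted form, the exact minimax risk over a Sobolev ball is given by the theory of Pinsker (1980). For densities on the line see Schipper (1996), Dalelane (2005), Rigollet (2006) and Efromovich (2008); the last two papers attain the bound adaptively. That theory takes no account of bins. The closest constrained result we know is due to Zhu and Lafferty (2017), who limit the number of bits of an estimator in the white noise model.

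Our main result, Theorem 2, gives the exact asymptotic minimax risk among *all* generalized histograms of order $m$ and bin length $h$, with linear or nonlinear weights. It covers Sobolev smoothness $0<r\le m$ and all $h\to0$ with $nh^{2r+1}$ bounded away from zero. For the ball of squared radius $L$, the risk has the form

$$\min_\mu\Big\{\mu Lh^{2r}+\frac{V(\mu)}{nh}\Big\}.$$

We identify the function $V$ and the range of $\mu$ for a free anchor and, under a mild moment restriction, for a fixed anchor. We also construct one estimator that attains both bounds, its anchor being drawn at random in the free case. For a fixed density with $R(f^{(m)})<\infty$, this estimator satisfies an expansion like (1) with $1/(nh)$ replaced by $o(1/(nh))$ (Theorem 1).

Section 2 describes generalized histograms in the frequency domain and introduces a family of filters. Section 3 selects a filter from the data. The two theorems are stated in Section 4, and the constants are compared in Section 5. All proofs are in the Appendix.

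## 2 A Family of Filtered Estimators

Fix $m\ge1$. Let $K^m$ be the density of the sum of $m$ independent $U([-.5,.5])$ variables, and let $K^m_h(x)=h^{-1}K^m(x/h)$. For $a\in[0,h)$, let $\mathcal S_a$ be the space of real functions

$$\sum_{j\in\mathbb Z}w_jK_h^m(x-c_j),\qquad c_j=a+(j+m/2)h,\quad w\in l^2.\tag{2}$$

These are the square integrable splines of order $m$ with knots $a+h\mathbb Z$. Let $P_a$ be the orthogonal projection onto $\mathcal S_a$, and $Q_a=I-P_a$. The estimator $\hat f$ minimizes $\int g^2-2n^{-1}\sum_i g(X_i)$ over $g\in\mathcal S_a$.

We write $\|g\|$ for the $L^2$ norm, and

$$\varphi_g(t)=\int e^{itx}g(x)\,dx,\qquad \|g\|_r^2=\frac1{2\pi}\int|t|^{2r}|\varphi_g(t)|^2dt.$$

For integer $r$ we have $\|g\|_r^2=R(g^{(r)})$. The variables $Y_i=(X_i-a)/h$ have density $f_a(y)=hf(a+hy)$, and

$$\|f_a\|^2=hR(f),\qquad \|f_a\|_r^2=h^{2r+1}\|f\|_r^2.\tag{3}$$

This change of scale multiplies integrated squared errors by $h$ and reduces the space to $h=1$, $a=0$. We describe that case with the standard Fourier representation of shift-invariant spaces (de Boor *et al.*, 1994; Blu and Unser, 1999).

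For $0<\omega<\pi$, put $t_k=\omega+2\pi k$ and $[g](\omega)=\{\varphi_g(t_k)\}_{k\in\mathbb Z}$. For sequences, $|z|$ is the $l^2$ norm, $u^{\rm T}z=\sum u_kz_k$, and $e_k$ is the $k$-th coordinate vector. Let $A=A_\omega$ be the diagonal matrix with entries $|t_k|^r$. For real $g$,

$$\|g\|^2=\frac1\pi\int_0^\pi|[g]|^2d\omega,\qquad \|g\|_r^2=\frac1\pi\int_0^\pi|A[g]|^2d\omega.$$

Define the unit vector $v=v(\omega)$ and the even continuous function $\rho$ by

$$v_k=\frac{t_k^{-m}}{(\sum_l t_l^{-2m})^{1/2}},\qquad \rho(t)=\frac{t^{-2m}}{\sum_l(t+2\pi l)^{-2m}}.$$

Thus $v_k^2=\rho(t_k)$.

The B-spline $N(y)=K^m(y-m/2)$ has $\varphi_N(t)=((e^{it}-1)/(it))^m$. Hence $[N]=\nu v$, where the scalar $\nu(\omega)$ satisfies $(2/\pi)^m\le|\nu|\le1$. It follows that $g=\sum w_jN(\cdot-j)$ has $[g]=sv$, with

$$s(\omega)=\nu(\omega)\sum_jw_je^{ij\omega}.$$

We call $s$ the *symbol* of $g$. The map $g\mapsto s$ is an isometry of $\mathcal S_0$ onto the complex space $L^2(0,\pi)$, taken with the real inner product $\langle s,s'\rangle=\pi^{-1}\mathrm{Re}\int_0^\pi s\,\overline{s'}$. For any $g\in L^2$, the symbol of $P_0g$ is $v^{\rm T}[g]$.

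Let $p_y(\omega)=\overline{\nu(\omega)}^{\,-1}\sum_jN(y-j)e^{ij\omega}$. Then, for $g\in\mathcal S_0$ with symbol $s$,

$$g(y)=\langle s,p_y\rangle,\qquad |p_y(\omega)|\le(\pi/2)^m.\tag{4}$$

Therefore $\hat f$ has symbol $n^{-1}\sum_ip_{Y_i}$. The periodic function $y\mapsto e^{-i\omega y}p_y(\omega)$ has Fourier coefficients $v_k$. So $\hat f$ combines the values of the empirical characteristic function at the frequencies $t_k$ with coefficients $v_k$. We now allow other coefficients.

Split $(0,\pi)$ into $D\ge2$ equal bands $I_1,\dots,I_D$. A *filter* is a function

$$u(\omega)=\alpha_dv(\omega)+b_d,\qquad\omega\in I_d,$$

where $\alpha_d\in[-1,1]$, and the sequence $b_d$ has $b_{dk}\in[-1,1]$ for $|k|\le D$ and $b_{dk}=0$ otherwise. On the first band we require $\alpha_1=1$ and $b_1=0$. Put

$$F_u(y)(\omega)=\alpha_dp_y(\omega)+\sum_kb_{dk}e^{it_ky},\quad\omega\in I_d,\qquad \hat s_u=\frac1n\sum_{i=1}^nF_u(Y_i).$$

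The estimator $\hat f_u$ is the function (2) with weights

$$w_j=\frac1\pi\,\mathrm{Re}\int_0^\pi\nu(\omega)^{-1}\hat s_u(\omega)e^{-ij\omega}d\omega.$$

The filter $u=v$ gives $\hat f$.

Since $E\hat s_u=u^{\rm T}[f_a]$, the decomposition into squared bias and variance reads

$$h\,\mathrm{MISE}(\hat f_u)=\frac1\pi\int_0^\pi B_\omega(u(\omega),[f_a](\omega))\,d\omega+\frac{EH_u(Y_1)-\|E\hat s_u\|^2}{n}.\tag{5}$$

Here $H_u(y)=\|F_u(y)\|^2$ has period one, and

$$B_\omega(u,z)=|z-(u^{\rm T}z)v|^2=|z|^2-|v^{\rm T}z|^2+|(v-u)^{\rm T}z|^2.\tag{6}$$

## 3 Cross-Validated Generalized Histograms

We select the filter by least squares cross-validation (Rudemo, 1982). Let $\hat f_{u,-i}$ be computed without $X_i$, and define

$$\mathrm{CV}(u)=\int\hat f_u^2-\frac2n\sum_{i=1}^n\hat f_{u,-i}(X_i).$$

This is a convex quadratic function of the parameters $(\alpha_d,b_{dk})$, and it splits into one term for each band. Let $\hat u$ be the minimizer whose parameter vector has least Euclidean norm. Our estimator is

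$$\tilde f=\hat f_{\hat u}.$$

The construction is related to blockwise shrinkage (Rigollet, 2006; Efromovich, 2008) and to linear aggregation (Rigollet and Tsybakov, 2007). Its particular feature is that it can mix frequencies that differ by multiples of $2\pi/h$.

**Proposition 1** *There is a constant $C$, depending only on $m$, such that for every square integrable density $f$ and all $n\ge2$, $h$, $a$ and $D$,*

$$\mathrm{MISE}(\tilde f)\le\min_u\mathrm{MISE}(\hat f_u)+\frac{C(\delta+\delta^2)}{nh},\qquad\delta=D^3\,(hR(f))^{1/4}.$$

From now on $h$ and $D$ depend on $n$, and we assume

$$h\to0,\qquad D\to\infty,\qquad hD^{12}\to0.\tag{7}$$

For example, $D$ may be of order $\log(1/h)$. The remainder in Proposition 1 is then $o(1/(nh))$, uniformly in $a$ and over densities with bounded $R(f)$.

## 4 Asymptotic Behaviour

We begin with a fixed density. Let $\beta_m=\sum_{l\ne0}(2\pi l)^{-2m}=|\mathrm B_{2m}|/(2m)!$.

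**Theorem 1** *Assume (7). The following statements hold uniformly in the anchor.*

*(i) For every square integrable density, $\limsup \mathrm{MISE}(\tilde f)/\mathrm{MISE}(\hat f)\le1$.*

*(ii) If $\|f\|_m<\infty$, then*

$$\mathrm{MISE}(\hat f)=\frac{1+o(1)}{nh}+\beta_mh^{2m}R(f^{(m)})+o(h^{2m}),$$

$$\mathrm{MISE}(\tilde f)=\frac{o(1)}{nh}+\beta_mh^{2m}R(f^{(m)})+o(h^{2m}).$$

*Moreover, $\min_{g\in\mathcal S_a}\|g-f\|^2=\beta_mh^{2m}R(f^{(m)})+o(h^{2m})$.*

The expansion for $\hat f$ and the last assertion are known in substance, and are included for comparison. The leading terms for $\hat f$ are minimized by $h_m=(2m\beta_mR(f^{(m)})n)^{-1/(2m+1)}$. At this bin length,

$$\frac{\mathrm{MISE}(\tilde f)}{\mathrm{MISE}(\hat f)}\to\frac1{2m+1}.$$

No weights and no anchor can give a smaller limit, even if $f$ is known. Table 1 shows the constants.

| $m$ | $\beta_m$ | $\hat f$ | $\tilde f$ |
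|---|---|---|---|
| 1 | 1/12 | .8255 | .2752 |
| 2 | 1/720 | .4424 | .0885 |
| 3 | 1/30240 | .3452 | .0493 |
| 4 | 1/1209600 | .2990 | .0332 |

Table 1: Coefficient of $R(f^{(m)})^{1/(2m+1)}n^{-2m/(2m+1)}$ in the MISE at $h=h_m$. The value for $\hat f$ at $m=4$ corrects Table 3 of Delicado and del Río.

This gain at a fixed density is a superefficiency effect in the sense of Brown *et al.* (1997). It could also be obtained by projecting known adaptive estimators onto $\mathcal S_a$. It is not uniform in $f$, and our main result determines exactly how much can be gained uniformly.

Fix $0<r\le m$ and $L>0$. Let $\mathcal F$ be the set of densities with $\|f\|_r^2\le L$, and let

$$\mathcal F_n=\Big\{f\in\mathcal F:\int|x|f(x)\,dx\le\log n\Big\}.$$

For finitely supported real sequences $z$, define the quadratic form

$$G(z)=G_{\mu,\omega}(z)=\mu|Az|^2-|z|^2+(v^{\rm T}z)^2.$$

For a **fixed anchor**, put $\mu_{\rm fix}=\pi^{-2r}$ and

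$$V_{\rm fix}(\mu)=\frac1\pi\int_0^\pi\ \sup_{|z|=1}\Big(v^{\rm T}z-\sqrt{G_{\mu,\omega}(z)}\Big)_+^2\,d\omega.$$

For a **free anchor**, put $\mu_{\rm free}=\sup_{t>0}(1-\rho(t))/t^{2r}$ and

$$V_{\rm free}(\mu)=\frac1\pi\int_0^\infty\Big(\sqrt{\rho(t)}-\sqrt{\mu t^{2r}-1+\rho(t)}\Big)_+^2\,dt.$$

Let $*$ stand for either case. Lemma 1 in the Appendix shows that $V_*(\mu)$ is well defined and at most one for $\mu\ge\mu_*$. Set

$$\Psi_*(\tau)=\inf_{\mu\ge\mu_*}\{\mu\tau+V_*(\mu)\}.$$

**Theorem 2** *Assume (7), let $0<r\le m$, and suppose that $\tau_n=nLh^{2r+1}$ is bounded away from zero.*

*(i) For any deterministic anchors $a=a_n$,*

$$\inf_{\check f}\sup_{f\in\mathcal F_n}\mathrm{MISE}(\check f)\ \sim\ \sup_{f\in\mathcal F_n}\mathrm{MISE}(\tilde f)\ \sim\ \frac{\Psi_{\rm fix}(\tau_n)}{nh},$$

*where the infimum is over all estimators with values in $\mathcal S_a$. In contrast,*

$$\sup_{f\in\mathcal F_n}\mathrm{MISE}(\hat f)\sim\frac{\pi^{-2r}\tau_n+1}{nh}.$$

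*(ii) Let the anchor of $\tilde f$ be uniform on $[0,h)$ and independent of the sample. Then*

$$\inf_{\check f}\sup_{f\in\mathcal F}\mathrm{MISE}(\check f)\ \sim\ \sup_{f\in\mathcal F}\mathrm{MISE}(\tilde f)\ \sim\ \frac{\Psi_{\rm free}(\tau_n)}{nh},$$

*where the infimum is over all estimators of the form (2), whose anchor and weights may both depend on the data. The same holds with $\mathcal F_n$ in place of $\mathcal F$.*

*Both infima may include randomized estimators.*

One can read $\mu$ as the squared bias allowed per unit of squared Sobolev norm, and $V_*(\mu)$ as the least variance compatible with it. Once $h$ is given, the weights of $\tilde f$ use neither $r$ nor $L$.

## 5 Some comparisons and conclusions

In our normalization, Pinsker's bound for unrestricted estimators is $\Psi_0(\tau_n)/(nh)$, where

$$\Psi_0(\tau)=\min_{\mu>0}\{\mu\tau+V_0(\mu)\}=((2r+1)\tau)^{\frac1{2r+1}}\Big(\frac r{\pi(r+1)}\Big)^{\frac{2r}{2r+1}}$$

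and $V_0(\mu)=\pi^{-1}\int_0^\infty(1-\sqrt\mu\,t^r)_+^2dt$.

**Proposition 2** *For $0<r\le m$ and $0<\tau<\infty$,*

$$\Psi_0(\tau)<\Psi_{\rm free}(\tau)<\Psi_{\rm fix}(\tau)<\pi^{-2r}\tau+1.$$

*Also $\Psi_{\rm fix}(\tau)\le\Psi_0(\tau)+\pi^{-2r}\tau$. Hence $\Psi_{\rm fix}/\Psi_0$ and $\Psi_{\rm free}/\Psi_0$ tend to one as $\tau\to0$.*

**Example 1.** Take $m=r=1$, so that the estimators are ordinary step functions. Then $\rho(t)=2(1-\cos t)/t^2$, and $\cos t\le1-t^2/2+t^4/24$ gives $\mu_{\rm free}=1/12$. Numerical quadrature gives $V_{\rm free}(1/12)\approx.57$. Under the conditions of Theorem 2, the worst-case MISE of $\tilde f$ with a random anchor is thus asymptotically at most

$$\frac{Lh^2}{12}+\frac{V_{\rm free}(1/12)}{nh}.$$

For the classical histogram with a fixed anchor, the worst case over $\mathcal F_n$ is asymptotically $Lh^2/\pi^2+1/(nh)$.

Three conclusions follow when $h$ is a constant multiple of $n^{-1/(2r+1)}$. The weights of Delicado and del Río are not minimax in their own family. Fixing the anchor increases the minimax risk at first order, although the anchor does not appear in (1). Finally, a uniformly random anchor is asymptotically as good, in the minimax sense, as any anchor chosen from the data.

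The results have limits. The bin length is prescribed, and Theorem 2 does not cover $nh^{2r+1}\to0$. The moment restriction in part (i) is used only to control the variance, and we do not determine the fixed-anchor risk without it. The estimator $\tilde f$ can take negative values, as $\hat f$ can for $m\ge2$. We have not studied its performance in small samples.

## Appendix: Proofs

We first establish three lemmas. Let $\mathcal Z_{\rm fix}$ be the set of finitely supported real unit vectors, and let $\mathcal Z_{\rm free}=\{e_k\}$. For $\mu\ge\mu_*$ put

$$d_{\rm fix}(\omega)=\sup_{z\in\mathcal Z_{\rm fix}}\big(v^{\rm T}z-G(z)^{1/2}\big)_+,\qquad d_{\rm free}(\omega)^2=\sum_k\big(|v_k|-G(e_k)^{1/2}\big)_+^2.$$

These functions are lower semicontinuous in $(\mu,\omega)$ and at most one. Since $G(e_k)=\mu|t_k|^{2r}-1+\rho(t_k)$, in both cases $V_*(\mu)=\pi^{-1}\int_0^\pi d_*^2$.

Inequality (8) below is a known sharp Jackson inequality for splines; see Sun and Li (1990). We include a proof for real $r$.

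**Lemma 1** *Let $0<r\le m$.*

*(a) If $\mu\ge\mu_*$, then $G(z)\ge0$ for all $\omega$ and all $z\in\mathcal Z_*$. In particular, $\mu_{\rm free}\le\mu_{\rm fix}$ and*

$$\|Q_ag\|\le(h/\pi)^r\|g\|_r.\tag{8}$$

*(b) If $0\le\mu<\mu_*$, there is $z\in\mathcal Z_*$ with $G(z)<0$ on an open interval of values of $\omega$.*

*(c) If $\mu\ge\mu_*$, for each $\omega$ there is a real sequence $u^\omega$ such that $|u^\omega|\le d_*(\omega)$ and $B_\omega(u^\omega,z)\le\mu|Az|^2$ for all $z\in\mathcal Z_*$.*

*Proof.* In the free case, (a) and (b) follow from the definition of $\mu_{\rm free}$ and continuity.

For (a) in the fixed case it suffices to take $\mu=\pi^{-2r}$. Put $y_k=(\pi/t_k)^2$ and $\delta_k=y_k^{-r}-1$. Then $\delta_0<0<\delta_k$ for $k\ne0$, and $G(z)=\sum\delta_kz_k^2+(v^{\rm T}z)^2$.

The positive function $\gamma(y)=y^{m-1}(1-y)/(1-y^r)$ is nondecreasing on $(0,\infty)$. Indeed,

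$$\frac1{\gamma(y)}=ry^{1-m}\int_0^1(1-s+sy)^{r-1}ds=ry^{r-m}\int_0^1\Big(\frac{1-s}y+s\Big)^{r-1}ds.$$

The first expression is nonincreasing when $r\le1$, and the second when $1\le r\le m$.

Now $\sum_kv_k^2(1+1/\delta_k)$ is a positive multiple of

$$\sum_k\gamma(y_k)\frac{y_k}{1-y_k}\le\gamma(1)\sum_k\frac{y_k}{1-y_k}=\frac{\pi\gamma(1)}2\sum_k\Big(\frac1{t_k-\pi}-\frac1{t_k+\pi}\Big)=0,$$

because the last sum telescopes. Hence $1+\sum_{k\ne0}v_k^2/\delta_k\le v_0^2/|\delta_0|$. By the Cauchy–Schwarz inequality,

$$v_0^2z_0^2=\Big(v^{\rm T}z-\sum_{k\ne0}v_kz_k\Big)^2\le\frac{v_0^2}{|\delta_0|}\Big((v^{\rm T}z)^2+\sum_{k\ne0}\delta_kz_k^2\Big).$$

This is $G(z)\ge0$. Truncation, and separation of real and imaginary parts, extend it to complex $z\in l^2$. Integrating over $\omega$ gives (8).

For (b) in the fixed case, take $\omega$ close to $\pi$, and a unit vector $z$ in the span of $e_0,e_{-1}$ with $v^{\rm T}z=0$. Then $G(z)\le\mu(2\pi-\omega)^{2r}-1<0$, and this persists nearby by continuity.

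By (6), the inequality in (c) is equivalent to $|(v-u^\omega)^{\rm T}z|\le G(z)^{1/2}$. In the free case take $u_k^\omega=\mathrm{sign}(v_k)(|v_k|-G(e_k)^{1/2})_+$. In the fixed case, $v^{\rm T}z\le G(z)^{1/2}+d_{\rm fix}|z|$ for all finitely supported $z$, and both terms on the right are seminorms. By the Hahn–Banach theorem, $z\mapsto v^{\rm T}z$ is a sum of two linear forms, one dominated by each seminorm. The second form is $z\mapsto(u^\omega)^{\rm T}z$ with $|u^\omega|\le d_{\rm fix}$. □

**Lemma 2** *As $h\to0$, $\sup_{|t|\ge2\pi/h}|\varphi_f(t)|\to0$ for each density $f$. If $\tau_n$ is bounded, the convergence is uniform over $\mathcal F_n$. For a fixed square integrable $f$, and uniformly over $\mathcal F_n$ when $\tau_n$ is bounded, the integrated variance of $\hat f$ is $(1+o(1))/(nh)$, uniformly in $a$.*

*Proof.* The first statement is the Riemann–Lebesgue lemma. Let $r'=\min(r,1)$. Since $|\varphi_f|\le1$, every $f\in\mathcal F$ has both $R(f)$ and $\|f\|_{r'}^2$ at most $L+1/\pi$.

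For $s=\pi/|t|\le h/2\le1$ we have $2|\varphi_f(t)|\le\int|f(x+s)-f(x)|dx$. If $f\in\mathcal F_n$, the region $|x|>1+\log^2n$ contributes at most $2/\log n$, by Markov's inequality. The remaining region contributes at most

$$(2+2\log^2n)^{1/2}\,\|f(\cdot+s)-f\|\le2(2+2\log^2n)^{1/2}s^{r'}\|f\|_{r'}.$$

This tends to zero because $h=O(n^{-1/(2r+1)})$.

The function $H_v$ in (5) is continuous and periodic; for $m=1$ it is constant. Its mean is one, by Parseval's identity and $|v|=1$. We have $|Ee^{2\pi ilY_1}|=|\varphi_f(2\pi l/h)|$, so uniform approximation by trigonometric polynomials gives $EH_v(Y_1)\to1$. Finally, $\|E\hat s_v\|^2\le hR(f)\to0$. □

The last lemma supplies the perturbations for the lower bounds. It is stated for $h=1$. Fix $\eta>0$, $z\in\mathcal Z_*$, and a nonzero $C^\infty$ function $0\le W\le1$ with compact support in $(0,1)$. For an integer $J$ and $\omega\in[\eta,\pi-\eta]\cap(2\pi/J)\mathbb Z$, let $c(y)$ be the real or the imaginary part of $\sqrt{2/J}\sum_kz_ke^{-it_ky}$. Define the two *packets* associated with $(\omega,z)$ by

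$$\psi(y)=W(y/J)\,(c(y)-\bar c),$$

where the constant $\bar c$ makes $\int\psi=0$. Let $\mathcal A_{\rm fix}=\{0\}$ and $\mathcal A_{\rm free}=[0,1)$.

**Lemma 3** *As $J\to\infty$, uniformly in $\omega$ and $a\in\mathcal A_*$, we have $\|\psi\|_\infty=O(J^{-1/2})$ and*

$$\|\psi\|^2=\|W\|^2+o(1),\quad\|\psi\|_r^2=\|W\|^2|Az|^2+o(1),\quad\|P_a\psi\|^2=\|W\|^2(v^{\rm T}z)^2+o(1).$$

*For fixed $J$, a family of distinct packets has Gram matrix $\preceq I$, provided that the vectors $z$ used at the same $\omega$ are orthonormal.*

*Proof.* Integration by parts gives $\bar c=O(J^{-3/2})$, so this constant is negligible in all the norms above. The transform of $W(y/J)e^{-it_ky}$ at $t$ is $J\varphi_W(J(t-t_k))$, and $\varphi_W$ decreases faster than any power. Therefore, up to a constant factor of modulus one,

$$[\psi](\omega')=(J/2)^{1/2}\varphi_W(J(\omega'-\omega))\,z+\text{remainder}.$$

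The remainder tends to zero in $L^2$, with or without the weight $A_{\omega'}$. It includes the conjugate terms, which concentrate at the frequencies $-t_k$, at distance at least $\eta$ from $(0,\pi)+2\pi\mathbb Z$.

The three limits for $a=0$ follow from the continuity of $v$ and of the entries of $A$. A translation multiplies each coordinate of $[\psi]$ by a factor of modulus one. When $z=e_k$, this does not affect the limit of $\|P_a\psi\|^2$.

The functions $c$ of the family are orthonormal on $(0,J)$. For any linear combination $c$ of them, the corresponding $\bar c$ is its mean with weight $W(\cdot/J)$. Hence

$$\int W(y/J)^2(c-\bar c)^2dy\le\int W(y/J)(c-\bar c)^2dy\le\int_0^Jc^2dy,$$

which is the bound on the Gram matrix. □

**Proposition 1:** By (3) we may take $h=1$ and $a=0$. Then $\delta=D^3\|f\|^{1/2}$. If $g$ is the spline with symbol $s$, (4) gives

$$E\langle s,p_{Y_1}\rangle^2=\int g^2f\le\|g\|_\infty\|g\|\,\|f\|\le C\|f\|\,\|s\|^2.\tag{9}$$

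Write $F_u=F^0+\sum_{\iota=1}^qc_\iota F^\iota$, where $c_\iota\in[-1,1]$ are the free parameters, $q\le2D^2$, and $\|F^\iota(y)\|\le C$. Put

$$\theta=Ep_{Y_1},\qquad\xi=\hat s_v-\theta,\qquad\theta_u=E\hat s_u,\qquad\ell(u)=\|\hat s_u-\theta\|^2.$$

The integrated squared error of $\hat f_u$ is $\|Q_0f\|^2+\ell(u)$. By (4),

$$\mathrm{CV}(u)=\|\hat s_u\|^2-\frac2{n(n-1)}\sum_{i\ne j}\langle F_u(Y_i),p_{Y_j}\rangle.$$

Centering both factors gives

$$\ell(u)=\mathrm{CV}(u)+\|\theta\|^2+2\langle\theta_u,\xi\rangle+2U_0+2\sum_{\iota\ge1}c_\iota U_\iota,$$

where

$$U_\iota=\frac1{n(n-1)}\sum_{i\ne j}\langle F^\iota(Y_i)-EF^\iota(Y_1),\,p_{Y_j}-\theta\rangle.$$

These U-statistics are degenerate, so (9) gives $EU_\iota^2\le C\|f\|/n^2$. Let $\Pi$ be the projection onto the span of $EF^1(Y_1),\dots,EF^q(Y_1)$. Applying (9) to an orthonormal basis of this span gives $E\|\Pi\xi\|^2\le Cq\|f\|/n$.

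Let $u^\circ$ minimize the MISE. Since $\mathrm{CV}(\hat u)\le\mathrm{CV}(u^\circ)$,

$$\ell(\hat u)\le\ell(u^\circ)+2\|\theta_{\hat u}-\theta_{u^\circ}\|\,\|\Pi\xi\|+4\sum_{\iota\ge1}|U_\iota|.$$

Moreover,

$$\|\theta_{\hat u}-\theta_{u^\circ}\|\le\ell(\hat u)^{1/2}+\ell(u^\circ)^{1/2}+2\sum_{\iota\ge1}\Big\|\frac1n\sum_iF^\iota(Y_i)-EF^\iota(Y_1)\Big\|.$$

The last sum has second moment at most $Cq^2/n$.

Put $x=nE\ell(\hat u)<\infty$ and $x^\circ=nE\ell(u^\circ)\le nE\|\xi\|^2\le C$. The Cauchy–Schwarz inequality yields $x\le x^\circ+C\delta(\sqrt x+1)$. This implies first $\sqrt x\le C(1+\delta)$, and then $x\le x^\circ+C(\delta+\delta^2)$. □

**Theorem 1:** Part (i) follows from Proposition 1 with $u=v$, because $\mathrm{MISE}(\hat f)\ge(1+o(1))/(nh)$ by Lemma 2.

For (ii), write $f=f_1+f_2$, where $\varphi_{f_1}$ is the restriction of $\varphi_f$ to $|t|<\pi/h$. After rescaling, $[f_1]$ has only one nonzero coordinate. So, for every $a$,

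$$\|Q_af_1\|^2=\frac1{2\pi}\int_{|t|<\pi/h}(1-\rho(ht))|\varphi_f(t)|^2dt.$$

The ratio $(1-\rho(t))/t^{2m}$ is bounded and tends to $\beta_m$ as $t\to0$. Also $\|Q_af_2\|=o(h^m)$ by (8). Dominated convergence gives

$$\|Q_af\|^2=\beta_mh^{2m}R(f^{(m)})+o(h^{2m}).$$

This is the last assertion of the theorem, and it is a lower bound for $\mathrm{MISE}(\tilde f)$. With Lemma 2 it also gives the expansion for $\hat f$.

Take the filter equal to $v$ on the bands that meet $(0,\eta)$, and to zero on the others. By (4) and (5),

$$\mathrm{MISE}(\hat f_u)\le\|Q_af\|^2+\frac{h^{2m}}{\pi\eta^{2m}}\int_{\eta/h}^\infty t^{2m}|\varphi_f(t)|^2dt+\frac{C(\eta+1/D)}{nh}.$$

Let $\eta\to0$ slowly enough that the middle term is $o(h^{2m})$, and apply Proposition 1. □

**Theorem 2:** The function $\Psi_*$ is concave, hence continuous on $(0,\infty)$, and $\mu_*\tau\le\Psi_*(\tau)\le\mu_*\tau+1$. Passing to subsequences, we may assume $\tau_n\to\tau\in(0,\infty]$.

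We work on the unit scale, using $y=(x-a)/h$ for a fixed anchor. For the lower bounds with a free anchor we use $y=x/h$. The Sobolev constraint becomes $\|f\|_r\le\kappa$, where $\kappa^2=Lh^{2r+1}=\tau_n/n$.

*Upper bounds.* The norm $R(f)$ is bounded on $\mathcal F$. By Proposition 1, it suffices to exhibit good deterministic filters.

Suppose that a filter satisfies

$$B_\omega(u(\omega),z)\le\mu'|Az|^2\quad\text{for all }\omega\text{ and all }z\in\mathcal Z_*.\tag{10}$$

Then the first term of (5), averaged over the anchor in the free case, is at most $\mu'\tau_n/n$. In the fixed case this holds because (10) extends to complex $z\in l^2$. In the free case we use $[f_a]_k=e^{-it_ka/h}\varphi_f(t_k/h)$. Averaging over $a$ removes the cross terms and leaves $\sum_kB_\omega(u,e_k)|\varphi_f(t_k/h)|^2$.

The filter $v$ satisfies (10) with $\mu'=\mu_*$, by Lemma 1(a), and $H_v\le C$. This settles the case $\tau=\infty$.

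Let $\tau<\infty$. Fix $\mu\ge\mu_*$, a small $\eta>0$ and an integer $k_0\geq 1$, and take the vectors $u^\omega$ of Lemma 1(c). On the bands that meet $(0,\eta)$, put $u=v$. On each other band $I$, choose $\omega_I\in I$ with

$$|u^{\omega_I}|^2\le\inf_{\omega\in I}|u^\omega|^2+\eta,$$

and let $u$ equal the constant vector $b_I$ obtained by keeping the coordinates $|k|\le k_0$ of $u^{\omega_I}$. This is a filter once $D\ge k_0$.

For $\omega\in I$ and $z\in\mathcal Z_*$, the triangle inequality gives

$$B_\omega(b_I,z)^{1/2}\le\sqrt\mu\,|A_{\omega_I}z|+|z|\,|v(\omega)-v(\omega_I)|+\Big(\sum_{|k|>k_0}z_k^2\Big)^{1/2}.$$

On these bands $|t_k|\ge\eta$ for all $k$, and $v$ is uniformly continuous. Also $|t_k|\ge k_0$ for $|k|>k_0$. Therefore (10) holds with $\sqrt{\mu'}=\sqrt\mu+k_0^{-r}+o(1)$.

For the variance, (4) gives, for large $n$,

$$H_u(y)\le C\eta+\sum_I\frac{|I|}\pi\Big|\sum_{|k|\le k_0}b_{Ik}e^{2\pi iky}\Big|^2.$$

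The sum is a trigonometric polynomial of degree at most $2k_0$. Its coefficients are bounded by one, and its mean is at most $V_*(\mu)+\eta$. For a uniform anchor, $Y_1$ is uniform modulo one, so the expectation of the polynomial equals its mean. For a fixed anchor, the expectation differs from the mean by $o(1)$, uniformly over $\mathcal F_n$, by Lemma 2.

Taking the supremum over $\mathcal F_n$ in the fixed case and over $\mathcal F$ in the free case, we obtain

$$\limsup\ nh\sup_f\mathrm{MISE}(\tilde f)\le(\sqrt\mu+k_0^{-r})^2\tau+V_*(\mu)+C\eta.$$

Let $\eta\to0$ and $k_0\to\infty$, and minimize over $\mu$. This gives the upper bound $\Psi_*(\tau)$.

*A base density.* Given $0<\varepsilon<1/2$, choose a compactly supported $C^\infty$ density $\chi$ equal to one on $[0,1-\varepsilon]$. Put $T=\Lambda/h$ and $f_0(y)=T^{-1}\chi(y/T)$. Since $\|f_0\|_r^2=T^{-2r-1}\|\chi\|_r^2$, a large constant $\Lambda$ gives

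$$\|f_0\|_r\le\varepsilon\kappa,\qquad\sup_a\|Q_af_0\|\le\varepsilon\kappa,\tag{11}$$

the second inequality by (8). We perturb $f_0$ only on $[0,(1-\varepsilon)T]$. On the original scale, all resulting densities are supported in a fixed bounded interval. They therefore satisfy the moment restriction for large $n$.

*Lower bound for the bias.* Let $0<\mu<\mu_*$. Take $J=\lfloor(1-\varepsilon)T\rfloor$, and a packet $\psi$ with $z$ as in Lemma 1(b) and with $\omega$ tending to an interior point of the interval given there. By Lemma 3, $\|Q_a\psi\|^2\ge\mu\|\psi\|_r^2$ for all $a\in\mathcal A_*$ and large $n$. Put

$$f=f_0+(1-\varepsilon)\kappa\,\psi/\|\psi\|_r.$$

The perturbation is uniformly $O(h^{r+1})=o(1/T)$. So $f$ is a density with $\|f\|_r\le\kappa$, and $\|Q_af\|\ge((1-\varepsilon)\sqrt\mu-\varepsilon)\kappa$ for all $a\in\mathcal A_*$.

Letting $\varepsilon\to0$ and $\mu\to\mu_*$, we find on the original scale

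$$\sup_{f\in\mathcal F_n}\inf_a\|Q_af\|^2\ge(\mu_*+o(1))Lh^{2r},\tag{12}$$

where the infimum is over the permitted anchors. This proves the minimax lower bounds when $\tau=\infty$.

It also proves the statement about $\hat f$. The squared bias of $\hat f$ is $\|Q_af\|^2$, whose supremum is $(\pi^{-2r}+o(1))Lh^{2r}$ by (8) and (12). Its variance is given by Lemma 2 when $\tau<\infty$, and is negligible when $\tau=\infty$.

*Lower bound for $\tau<\infty$.* A *design* consists of an integer $J$, numbers $S_1,\dots,S_q\ge0$, and real $C^\infty$ functions $\psi_1,\dots,\psi_q$ with compact support in $(0,J)$, zero integral and Gram matrix $\preceq I$. Define

$$\mathrm{cost}=\frac1J\sum_jS_j\|\psi_j\|_r^2,\qquad\mathrm{gain}=\frac1J\inf_{a\in\mathcal A_*}\sum_j\Big(S_j\|\psi_j\|^2-\frac{S_j^2}{1+S_j}\|P_a\psi_j\|^2\Big).$$

*Step 1. For any design with $\mathrm{cost}<\tau$, the lower limit of $nh$ times the minimax risk is at least its gain.*

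We use a nearly Gaussian prior, as in Pinsker's argument, and the integration by parts behind the van Trees inequality (Gill and Levit, 1995). The additional point is to keep track of the spline constraint, uniformly in the anchor.

Choose $\varepsilon$ with $\sqrt{\mathrm{cost}}+\varepsilon<(1-\varepsilon)\sqrt\tau$. Place $n_0=\lfloor(1-\varepsilon)T/J\rfloor$ consecutive copies of the design on $[0,n_0J]$. From now on, $j$ ranges over all $qn_0=O(T)$ translated functions. Put $\sigma^2=1/(nT)$. Then $n\sigma^2n_0J$ is at most $1-\varepsilon$ and tends to $1-\varepsilon$. Note that $T$ is of order $n^{1/(2r+1)}$.

Let the $\zeta_j$ be independent, with an even, smooth, compactly supported density $\lambda$ of variance one and Fisher information at most $1+\varepsilon^2$. Such a density is obtained by multiplying the normal density by the square of a wide smooth cutoff and standardizing. The variables $\Delta_j=\zeta_j+\lambda'(\zeta_j)/\lambda(\zeta_j)$ satisfy $E\Delta_j^2\le\varepsilon^2$. Put

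$$g=\sigma\sum_j\sqrt{S_j}\,\zeta_j\psi_j,\qquad f_\zeta=f_0+g.$$

At most $q$ terms are nonzero at any point, so $\|g\|_\infty=O(\sigma)=o(1/T)$. Thus $f_\zeta$ is a density for large $n$, and it equals $(1+o(1))/T$ on $[0,n_0J]$.

We use the following inequality (Boucheron *et al.*, 2013, Theorem 6.10). A convex 1-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.

The function $\zeta\mapsto\sqrt n\|g\|_r$ is convex, and its mean is at most $\sqrt{\mathrm{cost}}$. Its Lipschitz constant is $O(T^{-1/2})$, because $\|g\|_r^2\le\|g\|^2+\|g^{(m)}\|^2$ and different copies have disjoint supports. Together with (11), this gives, for some $c>0$,

$$P(\|f_\zeta\|_r>\kappa)\le e^{-cT}=o(1/n).$$

For large $n$, all the $f_\zeta$ and all rescaled members of $\mathcal F$ have $L^2$ norm at most one. Replacing an estimator $\check f$ by $\check f/\max(1,\|\check f\|)$ preserves its spline space and does not increase its loss. We may therefore assume $\|\check f\|\le1$. Its Bayes risk then exceeds its maximal risk by at most $o(1/n)$.

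Let $\check a$ be its anchor, and put $\check g=\check f-P_{\check a}f_0\in\mathcal S_{\check a}$. By (11),

$$\|\check f-f_\zeta\|\ge\|\check g-g\|-\varepsilon\kappa.\tag{13}$$

The derivative in $\zeta_j$ of the logarithm of the joint density of $\zeta$ and the sample is

$$\Delta_j-\zeta_j+\sqrt{S_j}Z_j,\qquad Z_j=\sigma\sum_{i=1}^n\frac{\psi_j(Y_i)}{f_\zeta(Y_i)}.$$

Integration in $\zeta_j$ shows that it is orthogonal to every bounded function of the sample and of any independent randomization. Hence $E\langle\check g,\Xi\rangle=0$, where

$$\Xi=\sigma\sum_j\frac{\sqrt{S_j}}{1+S_j}\big(\Delta_j-\zeta_j+\sqrt{S_j}Z_j\big)\psi_j.$$

Since $\check g\in\mathcal S_{\check a}$, we have $\|\check g\|^2-2\langle\check g,g+\Xi\rangle\ge-\|P_{\check a}(g+\Xi)\|^2$. Therefore

$$E\|\check g-g\|^2\ge E\|g\|^2-E\sup_{a\in\mathcal A_*}\|P_a(g+\Xi)\|^2.\tag{14}$$

Write $x_j=\sqrt{S_j}\zeta_j$. Then $g+\Xi=\sigma(U+U_1)$, with

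$$U=\sum_j\frac{S_j}{1+S_j}(x_j+Z_j)\psi_j,\qquad U_1=\sum_j\frac{\sqrt{S_j}}{1+S_j}\Delta_j\psi_j,$$

and $E\|U_1\|^2\le\varepsilon^2qn_0$.

For a given $a$, we have $\|P_aU\|^2=(x+Z)^{\rm T}M(x+Z)$ for a deterministic matrix $0\preceq M\preceq I$ with diagonal entries

$$M_{jj}=\frac{S_j^2}{(1+S_j)^2}\|P_a\psi_j\|^2.$$

Given $\zeta$, the vector $Z$ is a sum of $n$ independent, identically distributed, centered vectors, each of squared length $O(T/n)$. Its covariance matrix is

$$n\sigma^2\Big(\int\frac{\psi_j\psi_l}{f_\zeta}\Big)_{j,l}\preceq(1+o(1))I.$$

As $\mathrm{tr}\,M^2\le\mathrm{tr}\,M=O(T)$, we obtain the following bounds.

- The term $x^{\rm T}Mx$ has mean $\sum S_jM_{jj}$ and variance $O(T)$.
- The term $x^{\rm T}MZ$ has second moment $O(T)$.
- The term $Z^{\rm T}MZ$ has conditional mean at most $(1+o(1))\,\mathrm{tr}\,M$. Its conditional variance is $O(T^2/n+T)$, the two contributions coming from equal and from distinct observations.

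Consequently,

$$E(\|P_aU\|^2-m_a)_+=o(T),\qquad m_a=\sum_j\frac{S_j^2}{1+S_j}\|P_a\psi_j\|^2.$$

Changing the anchor amounts to translating $U$. So $\big|\|P_aU\|-\|P_{a'}U\|\big|\le|a-a'|\,\|U'\|$, and $E\|U'\|^2=O(T)$. Use a finite grid of anchors, let $n\to\infty$, and then refine the grid. This gives

$$E\sup_{a\in\mathcal A_*}\|P_aU\|^2\le\sup_{a\in\mathcal A_*}m_a+o(T).$$

Now $E\|g\|^2=\sigma^2\sum S_j\|\psi_j\|^2$, and integer translations do not change $\|P_a\psi_j\|$. Thus (14) yields

$$E\|\check g-g\|^2\ge\sigma^2n_0J\,(\mathrm{gain}-C\varepsilon-o(1)),$$

where $C$ depends only on the design. Apply (13), let $n\to\infty$, and then let $\varepsilon\to0$. This completes Step 1.

*Step 2. The supremum of $\mathrm{gain}-\mu\,\mathrm{cost}$ over all designs is at least $V_*(\mu)$ if $\mu\ge\mu_*$, and is infinite if $0\le\mu<\mu_*$.*

For $S\ge0$ and a unit vector $z$, put

$$\Phi_\omega(S,z)=S-\frac{S^2}{1+S}(v^{\rm T}z)^2-\mu S|Az|^2=S\Big(\frac{(v^{\rm T}z)^2}{1+S}-G(z)\Big).$$

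Its supremum over $S$ is $(|v^{\rm T}z|-G(z)^{1/2})_+^2$ if $G(z)\ge0$, and is infinite if $G(z)<0$.

In the fixed case, a *pattern* is a single pair $(S,z)$ with $z\in\mathcal Z_{\rm fix}$. In the free case, it is a finite list of pairs $(S_k,e_k)$ with distinct $k$. Its value at $\omega$ is the sum of $\Phi_\omega$ over its pairs.

If $\mu\ge\mu_*$, the supremum of the values of all patterns is $d_*(\omega)^2$. If $\mu<\mu_*$, it is infinite on an interval, by Lemma 1(b). By continuity, a countable set of patterns gives the same supremum at every $\omega$.

Take finitely many of these patterns, including one with $S=0$. Let $\Phi(\omega)\ge0$ be the largest of their values; it is continuous. At each $\omega\in[\eta,\pi-\eta]\cap(2\pi/J)\mathbb Z$, choose a pattern attaining it. For each of its pairs $(S,z)$, include both packets associated with $(\omega,z)$, with the number $S$.

By Lemma 3 this is a design, and

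$$\mathrm{gain}-\mu\,\mathrm{cost}=\|W\|^2\,\frac2J\sum_\omega\Phi(\omega)+o(1)\longrightarrow\frac{\|W\|^2}\pi\int_\eta^{\pi-\eta}\Phi(\omega)\,d\omega$$

as $J\to\infty$. Let $\|W\|\to1$ and $\eta\to0$, and let the finite set increase to the countable one. Monotone convergence completes Step 2.

*Step 3. Duality.* For $x>0$, let $\Gamma(x)$ be the supremum of the gains of designs with cost less than $x$. It is nonnegative and nondecreasing.

Placing designs side by side averages their costs in proportion to their lengths, and gives at least the corresponding average of their gains. Repeating each design approximates any proportions, so $\Gamma$ is concave. By Step 1 and the upper bound, $\Gamma(\tau)$ is finite.

There is therefore $\mu\ge0$ with $\Gamma(x)\le\Gamma(\tau)+\mu(x-\tau)$ for all $x>0$. Every design then satisfies

$$\mathrm{gain}-\mu\,\mathrm{cost}\le\Gamma(\tau)-\mu\tau.$$

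By Step 2, $\mu\ge\mu_*$ and $\Gamma(\tau)\ge\mu\tau+V_*(\mu)\ge\Psi_*(\tau)$. Step 1 now gives the required lower bound. □

**Proposition 2:** By Fatou's lemma, $V_*$ is lower semicontinuous. So the infima defining $\Psi_*$ are attained, and it suffices to compare the functions $V$ at equal values of $\mu$.

Let $\mu\ge\mu_{\rm free}$ and $x=1-\mu t^{2r}\in(0,1)$. Since $\rho(t)<1$ for $t>0$,

$$\sqrt\rho-\sqrt{\rho-x}=\frac x{\sqrt\rho+\sqrt{\rho-x}}>1-\sqrt{1-x}.$$

Hence $V_{\rm free}(\mu)>V_0(\mu)$, which proves the first inequality.

Let $\mu\ge\pi^{-2r}$. Only $k=0$ contributes to $d_{\rm free}$, so $d_{\rm free}=(v_0-G(e_0)^{1/2})_+\le d_{\rm fix}$. For $\omega<\mu^{-1/(2r)}$ we have $G(e_0)<v_0^2$. Also $G(e_0)>0$, because $G$ is nonnegative and its $(0,1)$ entry $v_0v_1$ is not zero. Along $z=e_0\cos s+e_1\sin s$, the derivative of $v^{\rm T}z-G(z)^{1/2}$ at $s=0$ is

$$v_1\big(1-v_0\,G(e_0)^{-1/2}\big)\ne0.$$

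Thus $d_{\rm fix}>d_{\rm free}$ for these $\omega$, and $V_{\rm fix}(\mu)>V_{\rm free}(\mu)$. This proves the second inequality.

For unit vectors, $G(z)\ge\mu\omega^{2r}-1+(v^{\rm T}z)^2$. So $v^{\rm T}z\to1$ and $G(z)\to0$ cannot occur together, and $d_{\rm fix}(\omega)<1$. Hence $V_{\rm fix}(\pi^{-2r})<1$, which proves the third inequality.

Finally, let $\mu=\mu'+\pi^{-2r}$ with $\mu'>0$, and put $\lambda_k=(1-\sqrt{\mu'}|t_k|^r)_+$. Lemma 1(a) gives $G(z)\ge\mu'|Az|^2$. For unit $z$,

$$v^{\rm T}z\le\sum_k\lambda_k|z_k|+\Big(\sum_k(1-\lambda_k)^2z_k^2\Big)^{1/2}\le\Big(\sum_k\lambda_k^2\Big)^{1/2}+G(z)^{1/2}.$$

Therefore $V_{\rm fix}(\mu'+\pi^{-2r})\le V_0(\mu')$, and so $\Psi_{\rm fix}(\tau)\le\Psi_0(\tau)+\pi^{-2r}\tau$. The limits follow because $\tau/\Psi_0(\tau)\to0$ as $\tau\to0$. □
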